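\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm,geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{alemma}{Lemma}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{malgorithm}{Algorithm}[section]
\newtheorem{example}{Example}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\xb}{\overline{x}}
\newcommand{\kb}{\overline{k}}
\newcommand{\xls}{x^{\rm LS}}
\newcommand{\T}{^{\mathsf T}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\E}{\mathbb E}

\title{A noise-corrected multi-stage relaxation for computing the group zero-norm regularized estimator below the group noise level}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask how weak the signal may be if the oracle estimator, and with it the group zero-norm regularized least squares estimator, is to be computed in polynomial time under restricted strong convexity (RSC). Suppose that $r$ out of $m$ groups of size $d$ are nonzero, and let $p=md$. The guarantee of Bi and Pan for their GEP-MSCRA requires squared group norms of order $\sigma^2d\log p/n$. The best guarantees we know for tractable methods on general fixed designs require $\sigma^2(d+\log m)/n$. We express the convex subproblems through $m$ ridge weights and subtract the mean contribution of the noise. When the noise variance is known, the resulting method requires only $\sigma^2(\sqrt{\Lambda d\log m}+\log m)/n$, where $\Lambda$ bounds the eigenvalues of the Gram matrix of the true groups. For bounded $\Lambda$ this matches a lower bound valid for every design. For Gaussian noise, a randomized variant requires $\sigma^2\sqrt d\,\log p\,\log(2r)/n$ under the RSC alone, which is optimal up to logarithmic factors.
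\end{abstract}

\section{Introduction}

When the explanatory variables of a regression come in groups, the first task is to decide which groups matter. Let $\mathcal J_1,\ldots,\mathcal J_m$, $m\ge2$, be a partition of $\{1,\ldots,p\}$ into groups of size at most $d$. Write $x_i$ and $A_i$ for the blocks of $x\in\mathbb R^p$ and $A\in\mathbb R^{n\times p}$ indexed by $\mathcal J_i$. We observe
\[
 b=\textstyle\sum_{i=1}^mA_i\xb_i+\varepsilon ,
\]
where $A$ is fixed, the noise $\varepsilon$ has level $\sigma$, and $S=\{i:\xb_i\ne0\}$ has $r\ge1$ elements. The oracle estimator $\xls$ is the least squares fit on the groups in $S$. With $\mathcal G(x)=(\|x_1\|,\ldots,\|x_m\|)$, the group zero-norm regularized estimator is
\begin{equation}\label{l0}
 \widehat x\in\mathop{\arg\min}_x\Big\{\frac{\nu}{2n}\|Ax-b\|^2+\|\mathcal G(x)\|_0\Big\}.
\end{equation}

Bi and Pan \cite{BP} derived a multi-stage convex relaxation, the GEP-MSCRA, from an exact penalty for a box-constrained form of \eqref{l0}. Their main statistical result \cite[Theorem 4.3, Corollary 4.2]{BP} is that, under an RSC condition, it reaches $\xls$ in $O(\log r)$ stages. To compare signal conditions, put $\beta=\min_{i\in S}\|\xb_i\|$ and regard the RSC constant and the column norms of $A/\sqrt n$ as fixed. Their result then requires $n\beta^2/\sigma^2\gtrsim d\log p$.

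For $d=1$ this order is optimal. It was obtained for multi-stage relaxation by Zhang \cite{Zhang}; see also \cite{FLSZ}, and \cite{FZ}, where no upper eigenvalue condition is needed. For groups, the thresholded group Lasso requires $d+\log m$ under a coherence condition \cite{LPGT}. The hard thresholding method of \cite{LLZY}, which also recovers the support inside the groups, requires $\log m+d\log(rd)$ for dense groups under a restricted isometry condition. Other algorithms for group zero-norm problems are given in \cite{JJL,ZZZW,HMR}. To our knowledge, no published guarantee for a polynomial-time method under an RSC or restricted isometry condition goes below $d$, which is the energy of the noise in a single group.

Selection is nevertheless possible below this level. For orthogonal designs the threshold is $\sqrt{d\log m}+\log m$ \cite{KLW,BMNT}. For additive models with dependent covariates, Wahl \cite{Wahl} obtained conditions of this type by an exhaustive comparison of subsets. In this paper we enter that range in polynomial time, under the RSC condition of \cite{BP}.
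\begin{itemize}
\item {\bf The minimax signal strength.} Under the design and noise assumptions of \cite{BP}, a deterministic method requires at most $d+\log m$. If the noise variance is known, it requires at most $\sqrt{\Lambda d\log m}+\log m$, where $\Lambda=\max(1,\|A_S\|^2/n)$ (Theorem \ref{thmA}). For bounded $\Lambda$ this order is optimal (Theorem \ref{thmL}).
\item {\bf The RSC alone.} For Gaussian noise of known variance, a randomized method requires $\sqrt d\,\log p\,\log(2r)$ (Theorem \ref{thmB}). It uses no upper eigenvalue, coherence or irrepresentability condition.
\item {\bf Global optimality.} For equal group sizes and $r\ge2$, the output is the unique global minimizer of \eqref{l0} for a specified $\nu$ (Theorem \ref{thmG}).
\end{itemize}

In this range even $\xls_i$ is mostly noise, so a proof cannot rest on the estimation error of the iterates. We describe each subproblem by $m$ scalar weights, and show that the weights found from the noisy data nearly solve the \emph{noiseless} subproblem. The outer loop, in which the number of misclassified groups shrinks geometrically, follows \cite{Zhang,BP}.

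We use the following notation. For a matrix, $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_*$ are the spectral, Frobenius and nuclear norms, and $^+$ is the pseudoinverse. For a set $T$ of groups, $x_T$ and $A_T$ collect the corresponding blocks, and $\|x_T\|_{2,1}=\sum_{i\in T}\|x_i\|$. After multiplying $A$ by a scalar, we may assume $\max_i\|A_i\|=\sqrt n$. We set
\[
 X=A/\sqrt n,\quad y=b/\sqrt n=\theta+\xi,\quad\theta=X\xb,\quad\tau=\sigma/\sqrt n,\quad d_0=\max_i\|X_i\|_F^2\in[1,d].
\]
The failure probability is $\eta\in(0,1)$, and $L=\log(2m/\eta)$.

\section{The subproblems in terms of ridge weights}

For the choice $\phi(t)=t$ in \cite{BP}, a stage of the GEP-MSCRA is determined by the set $T$ of unpenalized groups. Omitting the box constraint, it solves
\begin{equation}\label{sub}
 \min_x\Big\{\tfrac12\|Xx-y\|^2+\lambda\|x_{T^c}\|_{2,1}\Big\},
\end{equation}
and the next $T$ consists of the groups whose norms reach a positive threshold. The following example shows that, with one $\lambda$ for all stages and $T=\emptyset$ initially, this iteration does need $\beta^2\gtrsim d\tau^2$.

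\begin{example}
Take three groups of size $d$ with $X_i\T X_i=I$, $X_1\T X_2=\frac12I$, and $X_3$ orthogonal to $X_1$ and $X_2$. Let $\xi\sim N(0,\tau^2I)$, $\xb_1=-2\xb_2$, $\|\xb_2\|^2=d\tau^2/4$ and $\xb_3=0$. Then $X_2\T y$ and $X_3\T y$ are independent $N(0,\tau^2I)$ vectors, while $\|X_2\T y-\frac12X_1\T y\|^2/(d\tau^2)\to57/64$ as $d\to\infty$. By convexity, with probability tending to $1/2$,
\[
 \|X_2\T y-\tfrac w2X_1\T y\|\le\|X_3\T y\|\quad\text{for all }w\in[0,1].
\]
Suppose this holds. If $\lambda<\|X_3\T y\|$, then $x_3\ne0$ at every stage. Otherwise, whenever $2\notin T$, the solution of \eqref{sub} has $x_2=0$ and $x_1=wX_1\T y$ for some $w\in[0,1]$, so group 2 is never found.
\end{example}

The cause is that fitting one group changes the amount of noise seen by the others. To compensate for this, we pass to a form in which the fit is linear in $y$. Let $P$ be the orthogonal projector onto ${\rm range}(X_T)^\perp$. For $\gamma\in\mathbb R_+^m$ with $\gamma_T=0$, put
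\[
 H=\textstyle\sum_i\gamma_iX_iX_i\T,\qquad M=M_\gamma=P(I+PHP)^{-1}P,\qquad Q_i=MX_iX_i\T M .
\]
Define $B\in\mathbb R^{p\times n}$ by its row blocks: $B_i=\gamma_iX_i\T M$ for $i\notin T$, and $B_T=X_T^+(I-HM)$. Thus $By$ is the ridge estimator with penalty $\sum_{i\notin T}\|x_i\|^2/\gamma_i$.

\begin{lemma}\label{ridge}
{\bf(a)} $0\preceq M\preceq P$, $P-M\preceq PHP$, $X_T\T M=0$, $XB=I-M$ and $M=M^2+MHM$.

\noindent{\bf(b)} For $h\in(0,1)$ let $D_i^\pm=MX_i(I\pm hX_i\T MX_i)^{-1}X_i\T M$. Then
\[
 (1+h)^{-1}Q_i\preceq D_i^+\preceq Q_i\preceq D_i^-\preceq(1-h)^{-1}Q_i .
\]
Moreover, $M_{\gamma\pm he_i}=M_\gamma\mp hD_i^\pm$ whenever $i\notin T$ and $\gamma\pm he_i\ge0$.
\end{lemma}
\begin{proof}
The first three claims in (a) are immediate. Since $(I+PHP)M=P$ and $PM=M$, we have $I-XB=P(I-HM)=M$ and $M^2+MHM=M$. Part (b) follows from $0\preceq X_i\T MX_i\preceq I$ and the Woodbury formula on the range of $P$.
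\end{proof}

It is well known \cite{MP,Bach} that \eqref{sub} is equivalent to minimizing the convex function $y\T M_\gamma y+\lambda^2\|\gamma\|_1$. Let $v$ be a nominal variance of the entries of $\xi$. In the spirit of Mallows \cite{Mallows}, we replace each quadratic form in $y$ by
\[
 Z(Q)=y\T Qy-v\tr Q .
\]
This gives a corrected objective and corrected squared group norms, which we call scores:
\begin{equation}\label{psi}
 \Psi_\lambda(\gamma)=Z(M_\gamma)+\lambda^2\|\gamma\|_1,\qquad q_i=Z(B_i\T B_i).
\end{equation}
The function $\Psi_\lambda$ need not be convex. If $v$ is the true variance, however, its mean is the convex objective of the noiseless subproblem.

\section{NC-MSRA for computing the oracle estimator}

The noise-corrected multi-stage relaxation approach (NC-MSRA) begins with \eqref{sub} at the usual regularization level and then lowers the level, using \eqref{psi}.

\begin{malgorithm}[NC-MSRA]\label{alg}\leavevmode
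\begin{description}
\item[(S.0)] Choose $\kappa>0$ and $\lambda_1\ge\lambda>0$. Put $\lambda_k=\max(\lambda,2^{1-k}\lambda_1)$ and $\vartheta_k=50\lambda_k/\kappa$. Set $T^0=\emptyset$ and $k=1$.
\item[(S.1)] Let $T=T^{k-1}$. If $\lambda_k=\lambda_1$ (a \emph{plain} stage), solve \eqref{sub} at level $\lambda_1$ and let $q_i$ be the squared group norms of the solution. Otherwise (a \emph{corrected} stage), obtain the scores $q_i$ from Routine I or II below.
\item[(S.2)] Set $T^k=\{i:q_i\ge\vartheta_k^2\}$, and let $x^k$ be a least squares fit of $y$ on the groups in $T^k$.
\item[(S.3)] Increase $k$ by one and return to (S.1).
\end{description}
\end{malgorithm}

\noindent{\bf Routine I (deterministic).} Let $h=0.01$ and start from $\gamma=0$. While some move $\gamma\to\gamma\pm he_i$ with $i\notin T$ keeps $\gamma\ge0$ and lowers $\Psi_{\lambda_k}$ by more than $h^2\lambda_k^2$, make such a move. Return the scores \eqref{psi} of the final $\gamma$.

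\medskip

The second routine is for $\xi\sim N(0,\tau^2I)$ and a number $\kb$ of stages fixed in advance. It uses the classical splitting of a Gaussian observation into independent, noisier ones \cite{Nem}. Let $\mathcal B$ be a simulated standard Brownian bridge in $\mathbb R^n$. Then $Y(t)=ty+\tau\mathcal B(t)$, $t\in[0,1]$, is a Brownian motion with drift $\theta$. A \emph{copy of variance $\omega$} is the difference quotient $y'$ of $Y$ over the next unused interval of length $\tau^2/\omega$. It has law $N(\theta,\omega I)$ and is independent of the earlier copies. For such a copy, $Z(Q)$ means $y'{}\T Qy'-\omega\tr Q$. When Routine II is used, the plain stages are run on one initial copy of variance $2\tau^2$, and the algorithm aborts if $[0,1]$ is exhausted. With a small absolute constant $c_0$, put
\[
 \epsilon=c_0\sqrt\kappa,\quad W=\frac{600m}\kappa,\quad\eta'=\frac\eta{20\kb},\quad
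 R=\Big\lceil\frac W{\epsilon^2}\log\frac{12mW}{\eta'}\Big\rceil,\quad s_0=\log\frac{R+m}{\eta'} .
\]

\noindent{\bf Routine II (randomized).} Start from $\gamma_i=1/m$ for $i\notin T$, and repeat the following step $R$ times. Draw $w$ uniformly from $[0,W]$ and take a copy of variance $\epsilon^2\lambda_k^2(1+w)^{5/4}/\sqrt d$. Simultaneously for all $i\notin T$, set
\[
 \iota_i=\mathbf 1\{Z(Q_i)\ge w^2\lambda_k^2\},\qquad\gamma_i\leftarrow\gamma_i(1+\epsilon\iota_i)(1-\epsilon/W).
\]
Then take two copies of variance $\omega_0=\epsilon^2\lambda_k^2/(s_0\sqrt d)$. With the first, choose the minimizer of $\Psi_{\lambda_k}$ among the $R+1$ iterates. With the second, compute and return its scores \eqref{psi}.

\begin{remark}
{\bf(a)} Each move of Routine I and each step of Routine II takes a number of arithmetic operations polynomial in $n$ and $p$.

\noindent{\bf(b)} Routine II is a multiplicative weights method \cite{AHK}. On average it approximates the flow $\dot\gamma_i=\gamma_i(\|X_i\T M\theta\|/\lambda_k-1)$, a relative of the dynamics that \cite{SV} studies for basis pursuit by means of an entropy potential. Without an upper eigenvalue bound, $\|X_i\T M\theta\|/\lambda_k$ can be large, so many small steps are needed. We cannot afford an accurate copy for each of them. With a random threshold, most steps have a large $w$ and consume almost none of the data.
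\end{remark}

\section{Statistical guarantees}

We say that $A$ has the RSC of constant $\kappa$ if $\frac1{2n}\|Az\|^2\ge\kappa\|z\|^2$ for all $z$ in
\[
 \mathcal C=\big\{z:\ \|z_{U^c}\|_{2,1}\le2\|z_U\|_{2,1}\text{ for some }U\supseteq S\text{ with }|U|\le1.5r\big\}.
\]
The cone in \cite{BP} has $2/(1-\overline t_\phi)\ge2$ in place of $2$, so the assumption made there implies this one. Theorems \ref{thmA}--\ref{thmG} are proved in Appendix C.

\begin{assumption}\label{noise}
The $\varepsilon_j$ are independent, and $\E e^{t\varepsilon_j}\le e^{\sigma^2t^2/2}$ for all $t\in\mathbb R$. The numbers $v\in[0,\tau^2]$ and $\varsigma\in[0,1]$ satisfy $|{\rm Var}(\xi_j)-v|\le\varsigma\tau^2$ for all $j$.
\end{assumption}

The first sentence is the noise assumption of \cite{BP}. The second always holds with $\varsigma=1$, and it holds with $\varsigma=0$ if the noise has a known common variance.

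\subsection{Group selection consistency}

\begin{theorem}\label{thmA}
Let Assumption \ref{noise} hold, let $A$ have the RSC of constant $\kappa$, and let $\Lambda\ge\max(1,\|X_S\|^2)$. For a sufficiently large absolute constant $C_0$, run Algorithm \ref{alg} with Routine I and
\[
 \lambda_1^2=C_0\tau^2(L+d_0),\qquad
 \lambda^2=C_0\tau^2\Big(L+\min\Big\{d_0,\ \frac{\sqrt{\Lambda dL}}\kappa+\varsigma d\Big\}\Big).
\]
Put $\kb=1+\lceil\log_2(\lambda_1/\lambda)\rceil+\lceil\log_4r\rceil$. With probability at least $1-\eta$, every call of Routine I makes $O(n+r^2/\kappa^2)$ moves, and for all $k\ge\kb$,
\begin{equation}\label{hamming}
 |T^k\triangle S|\le2\,\big|\{i\in S:\|\xb_i\|<150\lambda/\kappa\}\big| .
\end{equation}
If $\beta\ge150\lambda/\kappa$, then on the same event $x^k=\xls$ and ${\rm supp}\,\mathcal G(x^k)=S$ for all $k\ge\kb$.
\end{theorem}

\begin{remark}
{\bf(a)} The restrictions on $\nu$ and $\rho$ in \cite[Corollary 4.2]{BP} force $\beta>15K/\kappa$, where the quantity $K$ defined there satisfies $K^2\ge2\tau^2d_0\log(2p/\eta)\ge\tau^2(d_0+L)$. Hence, up to an absolute constant, Theorem \ref{thmA} never asks for more signal, even when $\varsigma=1$. It also bounds the selection error when no signal condition holds.

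\noindent{\bf(b)} If $\varsigma=0$ and $\Lambda$ and $1/\kappa$ are bounded, the signal condition becomes
\[
 \beta\gtrsim\frac\sigma{\sqrt n}\big((dL)^{1/4}+L^{1/2}\big).
\]
The number of stages is $O(\log(2rd))$.
\end{remark}

One may always take $\Lambda=r$, and the RSC gives no bound of smaller order. For instance, if $X_i\T X_i=I$ and $X_i\T X_j=\frac12I$ for all $i\ne j$, the RSC holds with $\kappa=1/4$ while $\|X_S\|^2=(r+1)/2$. The next theorem removes $\Lambda$.

\begin{theorem}\label{thmB}
Let $\varepsilon\sim N(0,\sigma^2I)$, let $A$ have the RSC of constant $\kappa$, and let $r\le r_0\le m$. For suitable absolute constants $c_0$ and $C_0$, run Algorithm \ref{alg} with Routine II and
\[
 \lambda^2=C_0\frac{\tau^2\sqrt d}{\kappa^2}\,\log\Big(\frac{2p}{\kappa\eta}\Big)\log(2r_0),\qquad\lambda_1=d^{1/4}\lambda,
\]
for $\kb=1+\lceil\log_2(\lambda_1/\lambda)\rceil+\lceil\log_4r_0\rceil$ stages. The number of operations is polynomial in $n$, $p$, $1/\kappa$ and $\log(1/\eta)$, apart from the convex programs \eqref{sub} of the plain stages. With probability at least $1-\eta$, the algorithm does not abort and \eqref{hamming} holds for $k=\kb$. If $\beta\ge150\lambda/\kappa$, then on the same event $x^{\kb}=\xls$ and ${\rm supp}\,\mathcal G(x^{\kb})=S$.
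\end{theorem}

We next identify the output with $\widehat x$. The proof compares corrected norms of projections, as in \cite{Wahl}.

\begin{theorem}\label{thmG}
Let Assumption \ref{noise} hold, let $A$ have the RSC of constant $\kappa$, let all groups have size $d$, and let $r\ge2$. For a sufficiently large absolute constant $C_1$, put $t=C_1\tau^2(\sqrt{dL}+L+\varsigma d)$ and $\nu=2/(vd+t)$. If $\beta^2\ge2t/\kappa$, then with probability at least $1-\eta$, $\xls$ is the unique global minimizer of \eqref{l0}.
\end{theorem}

For equal group sizes the RSC gives $d_0\ge2\kappa d$. Therefore, once $C_0$ is large enough, the signal condition of either Theorem \ref{thmA} or Theorem \ref{thmB} implies $\beta^2\ge2t/\kappa$. In that case $x^{\kb}=\widehat x$ with probability at least $1-2\eta$.

\subsection{Optimality of the signal condition}

The following bound is known for orthogonal designs \cite{KLW,BMNT}. We include the standard argument because it applies to every design.

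\begin{theorem}\label{thmL}
Let all groups have size $d$, let $\max_i\|X_i\|\le1$ and $\varepsilon\sim N(0,\sigma^2I)$, and let $m'=m-r+1\ge16$. If $\beta^2\le\frac12\tau^2\max(\sqrt{d\log m'},\log m')$, then every estimator of $S$ errs with probability at least $1/2$ for some $\xb$ with $r$ nonzero groups, all of norm $\beta$.
\end{theorem}
\begin{proof}
Take $\tau=1$. Fix $r-1$ of the nonzero groups and subtract their contribution from $y$. Place the last one at a uniformly random index $j$ among the other $m'$, with coefficients $\beta\zeta/\sqrt d$ for a uniform sign vector $\zeta$. Let $\mathbb P_j$ be the law of $y$ given $j$, and let $\mathbb P_0=N(0,I)$. By convexity, ${\rm KL}(\mathbb P_j\|\mathbb P_0)\le\beta^2/2$. With an independent copy $\zeta'$ of $\zeta$, we also have
\[
 {\rm KL}(\mathbb P_j\|\mathbb P_0)\le\log\int\frac{d\mathbb P_j^2}{d\mathbb P_0}
 =\log\E\exp\Big(\frac{\beta^2}d\zeta\T X_j\T X_j\zeta'\Big)\le\frac{\beta^4}{2d},
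\]
because $\|X_j\T X_j\zeta\|^2\le d$. So the mutual information between $j$ and $y$ is at most $\frac14\log m'$, and Fano's inequality completes the proof.
\end{proof}

\begin{remark}
The term $\varsigma d$ in Theorem \ref{thmA} is needed as well. Take $X=I$ and $v=\tau=1$, and let $y_i=\sqrt\varsigma\,\zeta_i+\sqrt{1-\varsigma}\,z_i$ for $i=1,2$, with independent sign vectors $\zeta_i$ and standard normal vectors $z_i$. Either one of the vectors $\sqrt\varsigma\,\zeta_i$ can be regarded as a signal of squared norm $\varsigma d$, and the other as part of the noise. Both descriptions satisfy Assumption \ref{noise}, and their supports differ.
\end{remark}

\section{Conclusions}

Correcting the subproblems of the GEP-MSCRA for the noise lowers the dependence of the required group norms on the group size from $d^{1/2}$ to $d^{1/4}$. The exponent $1/4$ is optimal, and for Gaussian noise of known variance it is attained in polynomial time under the RSC alone. When $\Lambda$ and $1/\kappa$ are bounded and $r\le m/2$, the logarithmic factors are optimal too. For unbounded $\Lambda$, a logarithmic gap remains between Theorems \ref{thmB} and \ref{thmL}. We do not claim that the dependence on $\kappa$ is optimal, and we have neither tuned the constants nor tested the method numerically.

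\section*{Appendix A}

This appendix collects the noise estimates. In all appendices we rescale $y$ and $\xb$ so that $\tau=1$, and we put $\mu=2\kappa$. The RSC gives $X_S\T X_S\succeq\mu I$, so $\mu\le1$. The letter $C$ denotes absolute constants that may change from line to line. They do not depend on $C_0$, $c_0$ or the number $\epsilon_0$ below.

We use the Hanson--Wright inequality \cite{RV}. If the $\xi_j$ are independent with $\E e^{t\xi_j}\le e^{t^2/2}$, then $|\xi\T Q\xi-\E\xi\T Q\xi|\le C(\sqrt s\|Q\|_F+s\|Q\|)$ with probability at least $1-2e^{-s}$.

\begin{alemma}\label{hw}
For a fixed symmetric $Q$ and $s>0$, with probability at least $1-4e^{-s}$,
\[
 |Z(Q)-\theta\T Q\theta|\le\varsigma\|Q\|_*+C\big(\sqrt s\|Q\theta\|+\sqrt s\|Q\|_F+s\|Q\|\big).
\]
For a copy of variance $\omega$, the bound is $C(\sqrt{\omega s}\|Q\theta\|+\omega\sqrt s\|Q\|_F+\omega s\|Q\|)$.
\end{alemma}
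\begin{proof}
The difference equals $2\langle Q\theta,\xi\rangle+(\xi\T Q\xi-\E\xi\T Q\xi)+\sum_jQ_{jj}({\rm Var}\,\xi_j-v)$. Bound the three terms by the sub-Gaussian tail inequality, the Hanson--Wright inequality, and $\sum_j|Q_{jj}|\le\|Q\|_*$. The second claim follows by scaling.
\end{proof}

\begin{alemma}\label{basic}
With probability at least $1-\eta/2$, we have $\|\xi\|^2\le C(n+L)$ and, for all $i$,
\[
 \|X_i\T(y-X\xls)\|^2\le C(d_0+L),\quad\|\xls_i-\xb_i\|^2\le\frac{C(d_0+L)}{\mu^2},\quad\|\xls_i\|\ge\|\xb_i\|-C\sqrt{L/\mu}.
\]
\end{alemma}
\begin{proof}
For a fixed matrix $G$, the Hanson--Wright inequality gives $\|G\xi\|^2\le C(\|G\|_F^2+L\|G\|^2)$ with probability at least $1-2e^{-5L}$. Let $\Pi_S$ be the projector onto ${\rm range}(X_S)$, and for $i\in S$ let $G_i$ be the $i$th row block of $X_S^+$. Then $\xls_i-\xb_i=G_i\xi$, $\|G_i\|^2\le1/\mu$ and $\|G_i\|_F^2\le|\mathcal J_i|/\mu\le d_0/\mu^2$. Apply the bound to $I$, to $X_i\T(I-\Pi_S)$, to $G_i$ and to $\xb_i\T G_i/\|\xb_i\|$. These are at most $3m+1$ matrices, so a union bound suffices.
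\end{proof}

\begin{alemma}\label{uniform}
In the setting of Theorem \ref{thmA}, let $\lambda<\lambda_1$, $\epsilon_0\in(0,0.01]$ and $C_0\ge C/\epsilon_0$. With probability at least $1-\eta/2$, the following holds for all sets $T,J$ of groups and all $\gamma\in\{0,h,2h,\ldots\}^m$ with $\gamma_T=0$. If $Q$ is one of $\sum_{i\in J}D_i^+$, $\sum_{i\in J}\gamma_iD_i^-$ and $\sum_{i\in J}B_i\T B_i$, then
\begin{equation}\label{unif}
 |Z(Q)-\theta\T Q\theta|\le h\,\theta\T Q\theta+\epsilon_0\lambda^2\Big(\frac{\tr Q}d+\frac{\mu^2c\,\|Q\|}\Lambda\Big),
\end{equation}
where $c=1+|T\triangle S|+|J|+\|\gamma\|_1/h$.
\end{alemma}
\begin{proof}
A triple $(T,J,\gamma)$ is determined by a list of $c-1$ symbols from an alphabet of size $3m$. Apply Lemma \ref{hw} with $s=5cL$. The total failure probability is at most $\sum_{c\ge1}12(3m)^{c-1}e^{-5cL}\le\eta/2$.

Put $\alpha=\kappa^{-1}\sqrt{\Lambda L/d}$. Since $\lambda<\lambda_1$, we have $\alpha<1$ and $(\alpha+\varsigma)d\le\lambda^2/C_0$. Each $Q$ is positive semidefinite, so $\|Q\theta\|^2\le\|Q\|\theta\T Q\theta$ and $\|Q\|_F^2\le\|Q\|\tr Q$. By the arithmetic--geometric mean inequality, the bound of Lemma \ref{hw} is at most
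\[
 h\,\theta\T Q\theta+(\alpha+\varsigma)\tr Q+Cc\|Q\|L/\alpha .
\]
Finally, $L/\alpha=\alpha d\kappa^2/\Lambda\le\mu^2\lambda^2/(C_0\Lambda)$.
\end{proof}

\section*{Appendix B}

The lemmas of this appendix are deterministic. For a set $T$ we write $F=S\setminus T$ and $O=(S\cup T)^c$. The first lemma extends the RSC beyond the cone by a random sign argument of Maurey type.

\begin{alemma}\label{cone}
Let $|T\setminus S|\le r/2$.

\noindent{\bf(a)} $\mu\|z\|^2\le\|Xz\|^2+\|z_O\|_{2,1}^2/r$ for every $z\in\mathbb R^p$.

\noindent{\bf(b)} $\|B\|^2\le\max(1,\|\gamma\|_1/r)/\mu$ for every $\gamma$.

\noindent{\bf(c)} Let $|F|\le\ell$, $\lambda'>0$ and $E\ge0$. If $\|X\delta\|^2+\lambda'\|\delta_O\|_{2,1}\le\frac32\lambda'\|\delta_F\|_{2,1}+E$, then
\[
 \mu\|\delta\|^2\le\frac{9\lambda'^2\ell}{4\mu}+2E+\frac{16E^2}{\lambda'^2r}.
\]
\end{alemma}
\begin{proof}
(a) Let $t=\|z_O\|_{2,1}$. If $\|z_{S\cup T}\|_{2,1}\ge t/2$, then $z\in\mathcal C$ and we are done. Otherwise, let $z'$ be supported on $S$, with blocks equal to fixed vectors of norm $t/r$ times independent random signs. Then $\|(z+z')_{S\cup T}\|_{2,1}\ge t/2$, so $z+z'\in\mathcal C$. Hence
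\[
 \mu\|z\|^2\le\mu\E\|z+z'\|^2\le\E\|X(z+z')\|^2\le\|Xz\|^2+t^2/r.
\]

(b) Let $z\in\mathbb R^n$, $x=Bz$ and $t=\sum_i\gamma_i\|X_i\T Mz\|^2$. By Lemma \ref{ridge}, $\|z\|^2=\|Xx+Mz\|^2\ge\|Xx\|^2+2t$. By the Cauchy--Schwarz inequality, $\|x_O\|_{2,1}^2\le\|\gamma\|_1t$. Now apply (a) to $x$.

(c) If $\|\delta_O\|_{2,1}\le2\|\delta_F\|_{2,1}$, then $\delta\in\mathcal C$ and
\[
 \mu\|\delta\|^2\le\tfrac32\lambda'\sqrt\ell\|\delta\|+E\le\tfrac\mu2\|\delta\|^2+\tfrac{9\lambda'^2\ell}{8\mu}+E.
\]
Otherwise $\|X\delta\|^2+\frac14\lambda'\|\delta_O\|_{2,1}\le E$, and the claim follows from (a).
\end{proof}

To follow the outer loop, define
\[
 r_k=|\{i\in S:\|\xb_i\|<3\vartheta_k\}|,\qquad\ell_1=r,\qquad\ell_{k+1}=\max(1,r_k+\ell_k/4).
\]
Then $1\le\ell_k\le2r$ for all $k$. Let $J_+=T^k\setminus S$ and $J_-=\{i\notin T^k:\|\xb_i\|\ge3\vartheta_k\}$. We say that stage $k$ \emph{succeeds} if
\[
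 |J_+|\vartheta_k^2+\|\xb_{J_-}\|^2\le\ell_k\vartheta_k^2/4 .
\]

\begin{alemma}\label{outer}
{\bf(a)} If stage $k-1$ succeeds, then $T=T^{k-1}$ satisfies
\begin{equation}\label{good}
 |T\setminus S|\le r/2,\qquad|T\triangle S|\le\ell_k,\qquad\|\xb_F\|\le6\sqrt{\ell_k}\,\vartheta_k .
\end{equation}
The first two inequalities also hold for $k=1$.

\noindent{\bf(b)} If $k\ge1+\lceil\log_2(\lambda_1/\lambda)\rceil+\lceil\log_4r\rceil$ and stage $k$ succeeds, then \eqref{hamming} holds.
\end{alemma}
\begin{proof}
If stage $k$ succeeds, then $|J_+|+|J_-|\le\ell_k/4\le r/2$. Hence $|T^k\triangle S|\le r_k+\ell_k/4$ and
\[
 \|\xb_{S\setminus T^k}\|^2\le(9r_k+\ell_k/4)\vartheta_k^2\le36\ell_{k+1}\vartheta_{k+1}^2.
\]
This proves (a). For $k\ge k_0:=1+\lceil\log_2(\lambda_1/\lambda)\rceil$, the number $r_k$ equals the cardinality $r_*$ on the right of \eqref{hamming}. By induction, $\ell_{k_0+j}\le\frac43r_*+\max(1,2r4^{-j})$. So in (b) the integer $|T^k\triangle S|$ is at most $\frac43r_*+\frac12$, and therefore at most $2r_*$.
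\end{proof}

From now on, when the stage $k$ is fixed, we write $T,\ell,\vartheta$ for $T^{k-1},\ell_k,\vartheta_k$. The next lemma is essentially the argument of \cite{Zhang,BP}.

\begin{alemma}\label{plain}
Suppose that $\|X_i\T(y-X\xls)\|\le\lambda_1/2$ and $\|\xls_i-\xb_i\|\le\lambda_1/\mu$ for all $i$. Then a plain stage succeeds whenever the first two inequalities in \eqref{good} hold.
\end{alemma}
\begin{proof}
Let $x$ solve \eqref{sub} and put $\delta=x-\xls$. Take the inner product of the optimality condition with $\delta$ and use $X_S\T(y-X\xls)=0$. This gives
\[
 \|X\delta\|^2\le\tfrac{\lambda_1}2\|\delta_{S^c}\|_{2,1}+\lambda_1\|\delta_F\|_{2,1}-\lambda_1\|\delta_O\|_{2,1}
 \le\lambda_1\|\delta_{T\triangle S}\|_{2,1}-\tfrac{\lambda_1}2\|\delta_O\|_{2,1}.
\]
So $\delta\in\mathcal C$ and $\|\delta\|\le\lambda_1\sqrt\ell/\mu=0.01\sqrt\ell\vartheta$. For $i\in J_+$ we have $\|\delta_i\|\ge\vartheta$. For $i\in J_-$ we have $\|\delta_i\|\ge\|\xb_i\|-2\vartheta\ge\|\xb_i\|/3$. Thus $|J_+|\vartheta^2+\|\xb_{J_-}\|^2\le9\|\delta\|^2\le\ell\vartheta^2/4$.
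\end{proof}

\begin{alemma}\label{thresh}
A stage succeeds if there is a vector $u$ with $\|u-\xb\|\le3\lambda_k\sqrt\ell/\mu$ and
\begin{equation}\label{scores}
 \Big|\sum_{i\in J}q_i-\|u_J\|^2\Big|\le0.01\big(\|u_J\|^2+\vartheta^2(|J|+\ell)\big)\quad\text{for all }J.
\end{equation}
\end{alemma}
\begin{proof}
We have $\|u-\xb\|^2\le0.001\ell\vartheta^2$. Taking $J=J_+$ gives $0.99|J_+|\vartheta^2\le1.01\|u_{J_+}\|^2+0.01\ell\vartheta^2$. Since $\xb_{J_+}=0$, it follows that $|J_+|\le0.02\ell$. Taking $J=J_-$ and using $|J_-|\vartheta^2\le\|\xb_{J_-}\|^2/9$ gives
\[
 0.99\|u_{J_-}\|^2\le\tfrac{1.01}9\|\xb_{J_-}\|^2+0.01\ell\vartheta^2 .
\]
Hence $\|\xb_{J_-}\|^2\le2\|u_{J_-}\|^2+2\|u-\xb\|^2\le0.23\|\xb_{J_-}\|^2+0.023\ell\vartheta^2$, so $\|\xb_{J_-}\|^2\le0.03\ell\vartheta^2$.
\end{proof}

\section*{Appendix C}

For a corrected stage and weights $\gamma$, consider the ridge fit of the noiseless response. Put
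\[
 N=\|\gamma\|_1,\qquad g=X\T M\theta,\qquad u=B\theta,\qquad\delta=u-\xb .
\]
By Lemma \ref{ridge}, $g_T=0$, $u_i=\gamma_ig_i$ for $i\notin T$, $X\delta=-M\theta$, $\theta\T Q_i\theta=\|g_i\|^2$, and
\begin{equation}\label{ident}
 \langle\xb_F,g_F\rangle=\theta\T M\theta=\|X\delta\|^2+\textstyle\sum_i\gamma_i\|g_i\|^2 .
\end{equation}
Under \eqref{good} we also have $\|P\theta\|\le\|\xb_F\|_{2,1}\le6\ell\vartheta$.

\medskip
\noindent{\bf The proof of Theorem \ref{thmA}.}
We work on the event of Lemma \ref{basic} and, if $\lambda<\lambda_1$, on that of Lemma \ref{uniform}, with a small absolute constant $\epsilon_0$. For large $C_0$, Lemma \ref{plain} covers the plain stages. By Lemma \ref{outer} and induction, \eqref{hamming} follows once we show that a corrected stage satisfying \eqref{good} succeeds.

Inequality \eqref{unif} remains true with $\lambda_k\ge\lambda$ in place of $\lambda$, and in Steps 0--5 we write $\lambda$ for $\lambda_k$.

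\emph{Step 0: termination.} We have $\Psi_\lambda\ge-n$ and $\Psi_\lambda(0)\le2\|P\theta\|^2+2\|\xi\|^2$. Since $\lambda^2\ge L\ge1$, Routine I stops after $O(n+r^2/\kappa^2)$ moves. By Lemma \ref{ridge}(b), its final $\gamma$ satisfies
\begin{equation}\label{stop}
 Z(D_i^+)\le(1+h)\lambda^2\ \text{ if }i\notin T,\qquad Z(D_i^-)\ge(1-h)\lambda^2\ \text{ if }\gamma_i>0 .
\end{equation}

\emph{Step 1: the missing groups.} Let $J_0=\{i\in F:\|g_i\|>1.2\lambda\}$ and $Q=\sum_{i\in J_0}D_i^+$. Then $\|Q\|\le\|X_S\|^2\le\Lambda$, $\tr Q\le d|J_0|$ and $c\le C(\ell+N)$. By \eqref{unif} and \eqref{stop},
\[
 \tfrac{1-h}{1+h}\|g_{J_0}\|^2\le(1+h+\epsilon_0)\lambda^2|J_0|+C\epsilon_0\mu^2\lambda^2(\ell+N).
\]
As $\lambda^2|J_0|\le\|g_{J_0}\|^2/1.44$, we obtain
\begin{equation}\label{step1}
 \|g_{J_0}\|^2\le C\epsilon_0\mu^2\lambda^2(\ell+N).
\end{equation}

\emph{Step 2: the groups with positive weight.} Let $J\subseteq{\rm supp}\,\gamma$ and $Q=\sum_{i\in J}\gamma_iD_i^-$. Then $Q\preceq(M-M^2)/(1-h)\preceq I$ and $\tr Q\le2d\|\gamma_J\|_1$. Also $c\le C(\ell+N)$, because $|J|\le N/h$. By \eqref{unif} and \eqref{stop},
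\[
 (1-h-2\epsilon_0)\lambda^2\|\gamma_J\|_1\le\tfrac{1+h}{1-h}\sum_{i\in J}\gamma_i\|g_i\|^2+C\epsilon_0\mu^2\lambda^2(\ell+N).
\]
Indices with $\gamma_i=0$ contribute nothing, so for every set $J$,
\begin{equation}\label{step2}
 \lambda^2\|\gamma_J\|_1\le1.1\sum_{i\in J}\gamma_i\|g_i\|^2+C\epsilon_0\mu^2\lambda^2(\ell+N).
\end{equation}

\emph{Step 3: the total weight.} By \eqref{ident}, \eqref{good} and \eqref{step1},
\[
 \sum_i\gamma_i\|g_i\|^2\le\|\xb_F\|\big(1.2\lambda\sqrt\ell+\|g_{J_0}\|\big)\le C\lambda^2\ell/\mu+C\sqrt{\epsilon_0}\,\lambda^2(\ell+N).
\]
Insert this into \eqref{step2} with $J=\{1,\ldots,m\}$. For small $\epsilon_0$ we get $\ell+N\le C\ell/\mu$. Consequently the right side of \eqref{step1} and the last term of \eqref{step2} are at most $C\epsilon_0\mu\lambda^2\ell$.

\emph{Step 4: the noiseless fit.} Let $\Sigma=\sum_{i\in O}\gamma_i\|g_i\|^2$. From $\|X\delta\|^2=-\langle\delta,g\rangle$ we get
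\[
 \|X\delta\|^2+\Sigma=-\langle\delta_F,g_F\rangle\le1.2\lambda\|\delta_F\|_{2,1}+\|g_{J_0}\|\|\delta\| .
\]
By \eqref{step2}, $\lambda\|\delta_O\|_{2,1}\le\frac12(\Sigma+\lambda^2\|\gamma_O\|_1)\le1.05\Sigma+C\epsilon_0\lambda^2\ell$. Since $1.05\times1.2<1.5$, Lemma \ref{cone}(c) applies with $\lambda'=\lambda$ and
\[
 E=C\lambda\sqrt{\epsilon_0\mu\ell}\,\|\delta\|+C\epsilon_0\lambda^2\ell .
\]
Using $\ell\le2r$, it yields $\mu\|\delta\|^2\le\frac{9\lambda^2\ell}{4\mu}+C\sqrt{\epsilon_0}(\mu\|\delta\|^2+\lambda^2\ell)$. For small $\epsilon_0$ this gives $\|\delta\|\le3\lambda\sqrt\ell/\mu$.

\emph{Step 5: the scores.} By Step 3 and Lemma \ref{cone}(b), $\|B\|^2\le C/\mu^2$. For any $J$, the matrix $Q=\sum_{i\in J}B_i\T B_i$ therefore has $\|Q\|\le C/\mu^2$ and $\tr Q\le Cd|J|/\mu^2$, and $c\le|J|+C\ell/\mu$. By \eqref{unif},
\[
 \Big|\sum_{i\in J}q_i-\|u_J\|^2\Big|\le h\|u_J\|^2+C\epsilon_0\lambda^2(|J|+\ell)/\mu^2 .
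\]
For small $\epsilon_0$ this implies \eqref{scores}, and the stage succeeds by Lemma \ref{thresh}.

This proves \eqref{hamming}. Under the signal condition, \eqref{hamming} gives $T^k=S$, so $x^k=\xls$. The last inequality of Lemma \ref{basic} shows that $\xls_i\ne0$ for all $i\in S$. \hfill$\Box$

\medskip

Theorem \ref{thmB} needs two more lemmas. In both we fix a corrected stage that satisfies \eqref{good}, condition on the earlier stages, and write $\lambda$ for $\lambda_k$. We continue $Y$ to $[0,\infty)$ as a Brownian motion with drift $\theta$, so that copies are always available. The length actually used is bounded at the end. Put
\[
 G_i=\|g_i\|/\lambda,\quad a_i=\|\xb_i\|/\lambda,\quad a_F=\textstyle\sum_{i\in F}a_i,\quad a=300\ell/\kappa,\quad f=\theta\T M\theta/\lambda^2 .
\]
Then $a\ge1$ and $G_i\le\|P\theta\|/\lambda\le a_F\le a\le W$. Moreover, \eqref{ident} gives
\begin{equation}\label{fG}
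 \textstyle\sum_i\gamma_iG_i\le\frac12\sum_i\gamma_i(G_i^2+1)\le\frac12(f+N),\qquad\sum_{i\in F}a_iG_i\ge f .
\end{equation}

\begin{alemma}\label{bit}
In each step of Routine II, conditionally on the past, $|W\,\E\iota_i-G_i|\le C\epsilon(1+G_i)$.
\end{alemma}
\begin{proof}
Write $G=G_i$. The matrix $Q_i$ has norm at most $1$ and rank at most $d$. Given $w$, the variable $Z(Q_i)/\lambda^2$ therefore has mean $G^2$ and variance at most $4\epsilon^2(1+w)^{5/4}G^2+2\epsilon^4(1+w)^{5/2}$. Let $\pi(w)$ be the probability that $\iota_i\ne\mathbf 1\{w\le G\}$. By Chebyshev's inequality, $\pi(w)$ is at most this variance divided by $(G^2-w^2)^2$. Since $G\le W$, we have $|W\E\iota_i-G|\le\int_0^W\pi(w)\,dw$.

For $w\le2G+1$, put $\rho=2\epsilon(1+G)/|G-w|$. Then $\pi(w)\le\min(1,4\rho^2+2\rho^4)\le\min(1,6\rho^2)$, whose integral is at most $C\epsilon(1+G)$. For $w>2G+1$ we have $w^2-G^2\ge\frac34w^2$. Hence $\pi(w)\le C\epsilon^2(Gw^{-7/4}+w^{-3/2})$, whose integral over $w>1$ is at most $C\epsilon^2(1+G)$.
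\end{proof}

\begin{alemma}\label{hit}
If $c_0$ is small enough, then with probability at least $1-\eta'$ some iterate of Routine II satisfies $f+N\le2a_F+C\epsilon a$.
\end{alemma}
\begin{proof}
Let $\chi(t)=t$ for $t\le4a$, and $\chi(t)=4a(1+\log(t/4a))$ for $t>4a$. This function is concave and increasing. Consider the potential
\[
 V=\chi(N)-\textstyle\sum_{i\in F}a_i\log\gamma_i .
\]
Initially $V\le1+a\log m$. Since $\gamma_i\le N$ and $a_F\le a$, we always have $V\ge-a\log(4a)$.

Let $\varrho=\chi'(N)\le1$, so that $\varrho N=\min(N,4a)$. In one step, $V$ changes by
\[
 \Delta V\le U_+-U_-+\frac\epsilon W\big((1+\epsilon)a_F-\varrho N\big),
\]
where $U_+=\epsilon\varrho\sum_i\gamma_i\iota_i$ and $U_-=\log(1+\epsilon)\sum_{i\in F}a_i\iota_i$ both lie in $[0,4\epsilon a]$. By Lemma \ref{bit} and \eqref{fG}, their conditional means satisfy
\[
 \E U_+\le\frac\epsilon W\Big(\frac12+C\epsilon\Big)(f+\varrho N),\qquad\E U_-\ge\frac\epsilon W\big((1-C\epsilon)f-C\epsilon a\big).
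\]
We apply $e^x\le1+x+\epsilon|x|$, valid for $|x|\le\epsilon\le1$, to $x=(U_+-U_-)/(4a)$. For an absolute constant $C_2$ this gives
\begin{align*}
 4a\log\E e^{\Delta V/(4a)}&\le(1+\epsilon)\E U_+-(1-\epsilon)\E U_-+\frac\epsilon W\big((1+\epsilon)a_F-\varrho N\big)\\
 &\le\frac\epsilon W\Big[a_F+C_2\epsilon a-\Big(\frac12-C_2\epsilon\Big)(f+\varrho N)\Big].
\end{align*}
Let $C_3=12C_2+16$, and take $c_0$ so small that $C_3\epsilon\le2$. Call an iterate \emph{bad} if $f+N>2a_F+C_3\epsilon a$. At a bad iterate,
\[
 f+\varrho N\ge\min(f+N,4a)\ge2a_F+C_3\epsilon a .
\]
The bracket above is then at most $-4\epsilon a$, so $\E e^{\Delta V/(4a)}\le e^{-\epsilon^2/W}$. Iterate this inequality and use the two bounds on $V$. The first $R$ iterates are all bad with probability at most $(4eam)^{1/4}e^{-\epsilon^2R/W}\le\eta'$.
\end{proof}

\noindent{\bf The proof of Theorem \ref{thmB}.}
We have $\lambda_1^2\ge C_0(d_0+L)$. By Lemma \ref{basic}, rescaled and applied to the initial copy, the hypothesis of Lemma \ref{plain} holds for that copy with probability at least $1-\eta/2$. This covers the plain stages. We show that a corrected stage satisfying \eqref{good} succeeds with conditional probability at least $1-9\eta'$. Again we write $\lambda$ for $\lambda_k$.

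\emph{Step 1: the chosen iterate.} Up to a constant independent of $\gamma$, we have $\Psi_\lambda(\gamma)=\lambda^2N-Z(P-M)$. For $Q=P-M$, Lemma \ref{ridge} gives $\|Q\|\le1$, $\|Q\|_F^2\le\tr H\le Nd$ and $\|Q\theta\|\le a\lambda$. The iterates are independent of the copy used to compare them. So by Lemma \ref{hw} with $s=s_0$, with probability at least $1-4\eta'$, all $R+1$ iterates satisfy
\[
 |Z(Q)-\theta\T Q\theta|\le C\epsilon\lambda^2(a+N).
\]
Compare the chosen iterate with the one provided by Lemma \ref{hit}. For small $c_0$ we find that the chosen iterate also satisfies $f+N\le2a_F+C\epsilon a$, with a larger $C$. In particular, $N\le C\ell/\mu$.

\emph{Step 2: the noiseless fit.} By \eqref{ident},
\[
 \lambda^2(f+N)\ge\|X\delta\|^2+2\lambda\|u_{T^c}\|_{2,1}\ge\|X\delta\|^2+2\lambda\big(\lambda a_F-\|\delta_F\|_{2,1}+\|\delta_O\|_{2,1}\big).
\]
So Lemma \ref{cone}(c) applies with $\lambda'=4\lambda/3$ and $E=C\epsilon\lambda^2\ell/\mu$. Since $\epsilon^2\le c_0^2\mu$ and $\ell\le2r$, it gives $\mu\|\delta\|^2\le(4+Cc_0)\lambda^2\ell/\mu$. Thus $\|\delta\|\le3\lambda\sqrt\ell/\mu$ for small $c_0$.

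\emph{Step 3: the scores.} By Lemma \ref{cone}(b), each $B_i\T B_i$ has norm at most $C/\mu^2$, and its rank is at most $d$. Apply Lemma \ref{hw} with $s=s_0$ to the last copy. With probability at least $1-4\eta'$,
\[
 \big|q_i-\|u_i\|^2\big|\le C\epsilon\big(\|u_i\|^2+\lambda^2/\mu^2\big)\quad\text{for all }i.
\]
For small $c_0$ this implies \eqref{scores}, and the stage succeeds by Lemma \ref{thresh}. We now fix $c_0$.

\emph{Step 4: the length used.} Let $\lambda$ again denote the final level, and put $L'=\log(2p/(\kappa\eta))$. Within one stage, the $R$ variables $(1+w)^{-5/4}$ are independent, lie in $[0,1]$ and have mean at most $4/W$. By Chernoff's bound, their sum exceeds $8R/W$ with probability at most $e^{(4(e-1)-8)R/W}\le e^{-R/W}\le\eta'$. Outside this event, stage $k$ uses a length of at most
\[
 \frac{\sqrt d}{\epsilon^2\lambda_k^2}\Big(\frac{8R}W+2s_0\Big)\le\frac{C'\sqrt d\,L'}{\kappa^2\lambda_k^2},
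\]
where $C'$ depends only on $c_0$. The levels decrease geometrically until they reach $\lambda$, so $\sum_{k\le\kb}\lambda_k^{-2}\le C\lambda^{-2}\log(2r_0)$. For large $C_0$, the corrected stages therefore use a total length of at most $1/2$. The initial copy uses $1/2$, so the algorithm does not abort.

By Lemma \ref{outer}(a) and induction, all stages succeed within $[0,1]$ with probability at least $1-\eta/2-10\kb\eta'=1-\eta$. Lemma \ref{outer}(b) gives \eqref{hamming}. Under the signal condition $T^{\kb}=S$, so $x^{\kb}=\xls$. Since the noise is Gaussian, $\xls_i\ne0$ for all $i\in S$ almost surely. The operation count follows from the values of $R$ and $\kb$. \hfill$\Box$

\medskip
\noindent{\bf The proof of Theorem \ref{thmG}.}
Let $\Pi_T$ be the projector onto ${\rm range}(X_T)$, and put $\mathcal F(T)=\|y-\Pi_Ty\|^2+(vd+t)|T|$. At a vector with group support $T$, the objective of \eqref{l0} is at least $\frac\nu2\mathcal F(T)$. At $\xls$ it is at most $\frac\nu2\mathcal F(S)$. Since $X_S$ has full column rank, it suffices to show that $\mathcal F(T)>\mathcal F(S)$ for all $T\ne S$.

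Let $j_+=|T\setminus S|$, $j_-=|S\setminus T|$ and $j=j_++j_-$. The matrix $Q=\Pi_S-\Pi_T$ has norm at most $1$, rank at most $jd$ and trace at least $(j_--j_+)d$. Also $Q\theta=\theta-\Pi_T\theta$ and $\theta\T Q\theta=\|Q\theta\|^2$. There are at most $m^j$ sets $T$ with a given $j$. By Lemma \ref{hw} with $s=5jL$, for large $C_1$ and with probability at least $1-\eta$, every $T\ne S$ satisfies $Z(Q)\ge\frac12\|Q\theta\|^2-tj/8$. Hence
\[
 \mathcal F(T)-\mathcal F(S)\ge Z(Q)+t(j_+-j_-)\ge\tfrac12\|\theta-\Pi_T\theta\|^2+\tfrac t8(7j_+-9j_-).
\]
This is positive if $7j_+>9j_-$. Otherwise $j_-\ge1$, and since $r\ge2$ we have $j_+<\frac43r\le3\lfloor r/2\rfloor+1$, so $j_+\le3\lfloor r/2\rfloor$. Every vector supported on $S\cup T$ then lies in $\mathcal C$: take $U$ to be $S$ together with the $\lfloor r/2\rfloor$ largest blocks in $T\setminus S$, or all of them if there are fewer. The RSC gives $\|\theta-\Pi_T\theta\|^2\ge\mu\|\xb_{S\setminus T}\|^2\ge4tj_-$, and the difference is again positive. \hfill$\Box$

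\end{document}
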